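\documentclass[a4paper,12pt]{article}
\usepackage[lmargin=2cm,rmargin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Short Z-strings suffice: Provable classical training of Fermionic Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

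\begin{document}
\maketitle

\begin{abstract}
Fermionic Born Machines (FBMs) are trained on a classical computer by matching expectation values of short Pauli-Z strings, and are then sampled on a quantum device. Short strings reveal little about a general distribution, so it has been unclear whether this procedure can learn its target. We prove that strings of length at most $12$ suffice when the target is a Haar-random FBM, or a small random perturbation of an arbitrary one. With high probability over the target, every model in its class is within total variation distance $\poly(n)\sqrt{\mathcal L}$ of it, where $\mathcal L$ is the training loss truncated at length $12$. We also give a classical polynomial-time algorithm that learns an accurate FBM from samples alone. Both results allow extensively many magic inputs and unmeasured modes. They rest on an extension of principal minor assignment from matrices to generic alternating tensors of any fixed order. In particular, Fermion Sampling distributions can be learned classically, although under the usual hardness conjectures no efficient classical generator reproduces them. The polynomial exponents are absolute constants that we do not compute.
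\end{abstract}

\section{Introduction}

Some quantum generative models can be trained without a quantum computer. Their loss is a function of Pauli-Z expectation values that are classically computable, even though sampling from the model is believed to be hard~\cite{rudolph,recio}. Bak\'o, Kolarovszki and Zimbor\'as~\cite{fbm} built such a model, the \textit{Fermionic Born Machine} (FBM), from the Fermion Sampling scheme~\cite{fs}. They trained it on Z-strings of constant length, and observed on a $12$-bit problem that the total variation distance (TVD) to the target decreased as well.

The value of the approach depends on whether this observation holds at scale, and there are reasons for doubt. Distributions with disjoint supports can agree on all short Z-strings. Trained models can have a small loss and generalize poorly~\cite{raj}, and classical samplers can imitate the moments of quantum models~\cite{spoof,kmd}. The flatness that underlies sampling hardness has been identified as an obstacle to training~\cite{herbst}. Even distributions of free fermions, without any magic, are hard to learn in the worst case~\cite{nietner}.

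In this work, we show that these obstacles disappear for a typical target in the FBM class. For Haar-random FBMs, and for inverse-polynomial random perturbations of arbitrary FBMs, we prove the following:
\begin{itemize}
\item The loss on Z-strings of length at most $12$ controls the TVD up to a polynomial factor, simultaneously for all models in the class;
\item A classical polynomial-time algorithm, given only measured bitstrings, finds an FBM that is close to the target in TVD.
\end{itemize}
The targets include the Fermion Sampling ensemble itself, with $\Theta(n^2)$ unknown parameters on $n$ qubits. As a complement, we show that the usual conjectures exclude efficient classical generators for this ensemble. Classical training followed by quantum sampling then solves a learning problem that classical generative models cannot solve.

The main difficulty is the loss of phase information. The state of an FBM is described by polynomially many fermionic cumulants, but almost all of them are off-diagonal and cannot be measured in the computational basis. They enter the data only through polynomial combinations. We show that this polynomial system generically has a unique solution, up to a local gauge freedom that leaves the output distribution unchanged.

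Section~\ref{sec:background} recalls the model and discusses earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their limitations. The proofs are in Appendices~\ref{app:cumulants}--\ref{app:hardness}.

\section{Background}\label{sec:background}

\subsection{Fermionic Born Machines and their loss}

We consider $N$ registers of four modes, so that there are $d=4N$ modes with Majorana operators $m_1,\dots,m_{2d}$, and $Z_j=-im_{2j-1}m_{2j}$. A matrix $O\in\SO(2d)$ defines a fermionic linear optical (FLO) unitary by $U_O^\dagger m_pU_O=\sum_qO_{pq}m_q$. An FBM prepares
\begin{equation}
U_O\bigotimes_{a=1}^N\ket{\alpha_a},\qquad \ket{\alpha}=\cos\alpha\ket{0000}+\sin\alpha\ket{1111},
\end{equation}
and measures $n$ \textit{visible} modes. We allow any $3N\le n\le4N$; the experiments of Ref.~\cite{fbm} use $n=3N$. After relabeling, the visible modes are $1,\dots,n$. We denote the output distribution by $q_{\bm\alpha,O}$.

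Write $Z_S=\prod_{i\in S}Z_i$. The squared maximum mean discrepancy, truncated at length $\ell$, is
\begin{equation}
\mathcal L_\ell(p,q)=\sum_{|S|\le\ell}w_S\big(\langle Z_S\rangle_p-\langle Z_S\rangle_q\big)^2,
\end{equation}
with positive weights $w_S$ that sum to one. We write $w_{\min}$ for the smallest weight. For constant $\ell$ and a Gaussian kernel of at most polynomial bandwidth, $w_{\min}\ge1/\poly(n)$. The model expectation values in this loss are computable in polynomial time~\cite{fbm}.

\subsection{Fermion Sampling}

Taking $n=4N$, all $\alpha_a=\pi/4$ and Haar-random $O$ gives the active Fermion Sampling ensemble, whose usual input differs from this one by a fixed FLO unitary. Its hardness rests on two conjectures~\cite{fs}. First, approximating a fixed output probability to a suitable constant relative error, on a constant fraction of the circuits, is \#P-hard. Second, the polynomial hierarchy (PH) does not collapse. We use these conjectures only in Section~\ref{sec:sampling}.

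\subsection{Related work}

Refs.~\cite{oh,heofast} give classical estimators for long Z-strings of a known circuit with magic inputs. We study the inverse problem. The closest results on that problem are those of Heo, Shin and Oh~\cite{heolearn} and of Amidi, Asadian and Moosavian~\cite{amidi}, who learn FLO-evolved magic states from quantum copies. Their algorithms measure off-diagonal observables, which a training set of bitstrings does not provide. The last stage of our algorithm, which separates the registers, is close to the commutant method of Ref.~\cite{amidi} and to vector space decomposition~\cite{gks}.

For Gaussian states, learning from occupation measurements is related to principal minor assignment and to learning determinantal point processes~\cite{rkt,urschel,ag}. These methods use Wick's theorem, which fails for magic inputs. For sufficiently deep random circuits of generic gates, learning the output distribution from expectation values is hard on average~\cite{avg}.

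Generative learning separations are known for specially constructed families~\cite{huang,kmd}. Kurkin, Molteni and Dunjko~\cite{kmd} explain why sampling hardness does not immediately imply such a separation. They construct fixed distributions that are hard to generate, embed them in classically trainable models, and extend the separation to classes whose members can be identified efficiently. Our results provide efficient identification for a standard quantum advantage ensemble, using the observables on which the model is already trained.

\section{Learning guarantees for fermionic models}\label{sec:results}

In this section, we define the target ensembles and state the main results, deferring the proofs to the appendices.

\subsection{Target ensembles}

Short strings cannot identify every FBM. With vacuum input, an FLO circuit can produce two independent uniform bitstrings of even parity, or two of odd parity. If both strings are longer than $\ell$, these distributions have $\mathcal L_\ell=0$ and $\TVD=1$. We therefore use smoothed analysis~\cite{st}. Let $\cF$ be the class of all FBMs of the given size, and let $\cF_{\pi/4}$ be the subclass with all angles equal to $\pi/4$.

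\begin{definition}[Smooth ensemble]
Let $L\ge2$. A distribution on $\SO(M)$ is \textit{$L$-smooth} if it has a positive density with respect to the Haar measure whose logarithm is $L$-Lipschitz in the Frobenius norm. An \textit{$L$-smooth ensemble} consists of targets $p=q_{\bm\alpha,O}$, where $O$ has an $L$-smooth distribution and the fixed angles satisfy one of the following:
\begin{enumerate}
\item $|\sin4\alpha_a|\ge1/L$ for all $a$, in which case its model class is $\cF$;
\item $\alpha_a=\pi/4$ for all $a$, in which case its model class is $\cF_{\pi/4}$.
\end{enumerate}
\end{definition}

The Haar measure is $L$-smooth for every $L$. For any $O_0$, the density proportional to $\exp(-\|O-O_0\|_F^2/2\varrho^2)$ is $O(\sqrt N/\varrho^2)$-smooth. Thus every FBM is covered, with $L=\poly(N)$, after an inverse-polynomial perturbation of its parameters.

\subsection{Identifiability from short Z-strings}

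We use the Grassmann representation of fermionic states~\cite{bravyi}. Let $\theta_1,\dots,\theta_{2n}$ be anticommuting variables; polynomials in them are called \textit{forms}. For $P=\{p_1<\dots<p_k\}$ with $k$ even, put $\gamma_P=(-i)^{k/2}m_{p_1}\cdots m_{p_k}$ and $\theta_P=\theta_{p_1}\cdots\theta_{p_k}$. The \textit{cumulant form} $\kappa$ of the visible state $\rho$ is defined by
\begin{equation}\label{eq:cumulant}
e^\kappa=\sum_{|P|\text{ even}}\Tr[\rho\gamma_P]\,\theta_P .
\end{equation}
Let $b_i=\theta_{2i-1}\theta_{2i}$ and $b_S=\prod_{i\in S}b_i$, and let $[u]\,\omega$ be the coefficient of the monomial $u$ in $\omega$. Then
\begin{equation}
\langle Z_S\rangle=\mu_S(\kappa)\coloneqq[b_S]\,e^\kappa .
\end{equation}
For a quadratic form, the $\mu_S$ are principal Pfaffians.

Linear maps of the variables act on forms. A \textit{gauge transformation} is a map $g=\bigoplus_ig_i$, where $g_i\in\SL_2(\C)$ acts on $V_i=\mathrm{span}(\theta_{2i-1},\theta_{2i})$. It preserves every $\mu_S$.

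Fix an even $D\ge4$ and a set $\cD\subseteq\{2,4,\dots,D\}$ containing $D$. Let $\cK_n$ be the space of forms on $n$ modes whose monomials have degrees in $\cD$. The cumulant form of an FBM lies in $\cK_n$, with $\cD=\{2,4,6,8\}$ for $\cF$ and $\cD=\{4,8\}$ for $\cF_{\pi/4}$ (Lemma~\ref{lem:cumulants}). Our first theorem says that the $\mu_S$ of small sets generically determine all gauge-invariant information.

\begin{theorem}[Principal minor assignment for forms]\label{thm:algebra}
Let $f$ be a gauge-invariant polynomial on $\cK_t$ with rational coefficients. There are $m\ge t$ and polynomials $P,Q$ with rational coefficients in $\mu=(\mu_S)_{S\subseteq[m],\,|S|\le3D/2}$ such that $Q\circ\mu$ is not identically zero on $\cK_m$ and
\begin{equation}
Q(\mu(\kappa))\,f(\kappa|_{[t]})=P(\mu(\kappa))\qquad\text{for all }\kappa\in\cK_m .
\end{equation}
\end{theorem}

Here $\kappa|_{[t]}$ is obtained by setting the variables of the other modes to zero. The number $m$ does not depend on the system size. Each invariant of a large FBM is therefore a fixed rational function of constantly many expectation values. Controlling the denominators gives the next result.

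\begin{theorem}[The truncated loss is faithful]\label{thm:faithful}
There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$ and $0<\delta<1/2$, and draw $p$ from an $L$-smooth ensemble. With probability at least $1-\delta$, every FBM $q$ in the model class satisfies
\begin{equation}
\TVD(p,q)\le\Big(\frac{NL}{\delta}\Big)^{C}\max_{|S|\le12}\big|\langle Z_S\rangle_p-\langle Z_S\rangle_q\big|
\le\Big(\frac{NL}{\delta}\Big)^{C}\sqrt{\frac{\mathcal L_{12}(p,q)}{w_{\min}}}.
\end{equation}
\end{theorem}

No genericity is required of $q$. The bound applies to the output of any optimizer, from any initialization.

\subsection{Classical training}

An accurate model can also be found efficiently.

\begin{theorem}[Proper learning in polynomial time]\label{thm:learn}
There are absolute constants $C,N_0$ and a randomized classical algorithm with the following property. Let $N\ge N_0$ and $0<\varepsilon,\delta<1/2$, and draw $p$ from an $L$-smooth ensemble. The algorithm receives the model class, $N,L,\varepsilon,\delta$, and $(NL/\delta)^C\varepsilon^{-2}$ samples from $p$. In time $(NL/\varepsilon\delta)^C$ it outputs $\hat{\bm\alpha}$ and $\hat O\in\SO(8N)$ such that
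\begin{equation}
\TVD(p,q_{\hat{\bm\alpha},\hat O})\le\varepsilon
\end{equation}
with probability at least $1-\delta$ over the target, the samples and its own randomness.
\end{theorem}

The algorithm reconstructs the cumulant form up to gauge, splits it into $N$ registers, and assembles an orthogonal matrix. It uses the data only through estimates of $\langle Z_S\rangle_p$ with $|S|\le12$. Hence it also tolerates independent readout flips at any known constant rate below $1/2$, since these rescale the expectation values by known constants.

\subsection{Sampling from the trained model}\label{sec:sampling}

The learned FBM is sampled with $O(N^2)$ quantum gates~\cite{fbm}. To exclude classical competitors, the usual hardness theorem is not enough, because a learned generator can contain information about the particular target. The following statement allows the generator to depend arbitrarily on the circuit.

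\begin{proposition}\label{prop:hard}
Let $q_O$ be the Fermion Sampling distribution on $d$ modes. Suppose that, for some polynomial $s$ and all large $d$, a $1-d^{-2}$ Haar fraction of the $q_O$ are within TVD $d^{-100}$ of the output of a classical randomized circuit of size $s(d)$. Then a randomized polynomial-time algorithm with a PH oracle approximates $q_O(\bm0)$ to relative error $O(1/d)$, with probability $1-O(1/d)$ over $O$ and its coins.
\end{proposition}

The conclusion contradicts the Fermion Sampling conjectures, by Toda's theorem. Under these conjectures, no learner that outputs a classical generator of size $\poly(N,1/\varepsilon,1/\delta)$ achieves the guarantee of Theorem~\ref{thm:learn} on this ensemble, even with unlimited data and training time.

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that a typical FBM is determined, stably and efficiently, by its Z-strings of length at most $12$. For these targets, the restriction of classical training to constant-length strings costs only a polynomial factor. This is consistent with results on spoofing. Many distributions match the short strings of the target, but those that are themselves in the model class must be close to it.

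The results have three limitations. First, we have not computed $C$ or $N_0$, and the proof would give very large values, so the algorithm is not practical. Second, the target must be an FBM, and we make no claim about general datasets. Third, the separation from classical generators is conditional and concerns inverse-polynomial accuracy.

It remains open whether gradient descent on the overparametrized ansatz of Ref.~\cite{fbm} reaches a small loss. By Theorem~\ref{thm:faithful}, such a result would immediately give convergence in TVD. We also do not know the smallest sufficient string length.

\appendix

\section{Cumulant forms}\label{app:cumulants}

On one register, let $\beta_k$ be the $k$-th elementary symmetric polynomial in $b_1,\dots,b_4$, and put
\begin{equation}
\Xi=-\mathrm{Re}\prod_{j=1}^4(\theta_{2j-1}+i\theta_{2j}),\qquad\Omega=\beta_2+\Xi .
\end{equation}
Then $b_j\Xi=0$, $\Xi^2=8\beta_4$ and $\Omega^2=14\beta_4$. The form $\Omega$ is the Cayley form. Its stabilizer in $\mathrm{GL}_8(\R)$ is $\mathrm{Spin}(7)\subset\SO(8)$~\cite{bryant}.

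\begin{lemma}\label{lem:cumulants}
Let $O_a\in\R^{2n\times8}$ be the submatrix of $O$ formed by the visible rows and the columns of register $a$. With $c=\cos2\alpha$ and $s=\sin2\alpha$, the cumulant form of the FBM is
\begin{equation}\label{eq:register}
\kappa=\sum_{a=1}^NO_a\,\kappa(\alpha_a),\qquad
\kappa(\alpha)=c\beta_1+(s^2\beta_2+s\Xi)-2cs^2\beta_3-6s^4\beta_4 .
\end{equation}
\end{lemma}
\begin{proof}
For $\ket\alpha$, the right side of Eq.~\eqref{eq:cumulant} is $(1+c\beta_1+\beta_2+c\beta_3+\beta_4)(1+s\Xi)$. In the logarithm of the first factor, the coefficients of $\beta_1,\dots,\beta_4$ are the cumulants of a random sign with mean $c$, namely $c$, $s^2$, $-2cs^2$ and $-2s^2(1-3c^2)$. The logarithm of the second factor is $s\Xi-4s^2\beta_4$. Their sum is $\kappa(\alpha)$. The right side of Eq.~\eqref{eq:cumulant} is multiplicative over registers, transforms by $O$ under $U_O$, and restricts to the visible modes by setting the other variables to zero.
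\end{proof}

Let $\|\omega\|_1$ be the sum of the absolute values of the coefficients of $\omega$.

\begin{lemma}\label{lem:tvd}
Let two parity-invariant states have cumulant forms $\kappa,\kappa'$ and output distributions $p,q$. For every gauge transformation $g$,
\begin{equation}
2\TVD(p,q)\le\exp\big(\|g\kappa'-\kappa\|_1\big)-1 .
\end{equation}
\end{lemma}
\begin{proof}
Associate the operator $X=2^{-n}\sum_P\chi_P\gamma_P$ with an even form $\sum_P\chi_P\theta_P$, so that $e^\kappa$ corresponds to the first state $\rho$. The map $\Pi_j(X)=(X+m_jXm_j)/2$ deletes the terms with $j\in P$. Multiplication of the form by $\theta_j\theta_k$, for $j<k$, therefore corresponds to $X\mapsto\gamma_{\{j,k\}}\Pi_j\Pi_k(X)$. This map does not increase the trace norm, and so neither does multiplication by any even monomial.

Put $\omega=g\kappa'-\kappa$. Expanding $e^\omega$ shows that the operator $X$ associated with $e^\omega e^\kappa$ is within $e^{\|\omega\|_1}-1$ of $\rho$ in trace norm. Moreover, $\Tr[XZ_S]=\mu_S(g\kappa')=\mu_S(\kappa')$ for every $S$, so the diagonal of $X$ is $q$. Taking diagonals does not increase the trace norm.
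\end{proof}

\section{Principal minor assignment for forms}\label{app:algebra}

In this appendix, we prove Theorem~\ref{thm:algebra}. Put $\ell=3D/2$. Let $\kappa$ be a formal form on infinitely many modes $1,2,\dots$, with degrees in $\cD$ and with complex coefficients that are algebraically independent over $\mathbb Q$. Let $\kappa'$ be any form with degrees in $\cD$ such that
\begin{equation}\label{eq:same}
\mu_S(\kappa)=\mu_S(\kappa')\qquad(|S|\le\ell).
\end{equation}
We will show that $\kappa$ and $\kappa'$ are gauge equivalent on $[t]$. The idea is to differentiate Eq.~\eqref{eq:same} with respect to top-degree coefficients of $\kappa$. We do not know how $\kappa'$ depends on $\kappa$, so we use derivations of the field $\C$, chosen by a counting argument.

The \textit{support} of a monomial is the set of modes it involves. A \textit{cell} is a set $A$ of $D$ modes. Let $V_A\cong\bigotimes_{i\in A}V_i$ be the span of the monomials of degree $D$ with support $A$. All terms of $\kappa$ or $\kappa'$ with support $A$ lie in $V_A$.

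We use a large finite set $H$ of auxiliary modes, disjoint from $[t]$. A statement holds \textit{after thinning} if, for every $s$, it holds on some $s$-element subset of $H$ once $|H|$ is large enough in terms of $s$ and the fixed parameters. We thin a bounded number of times, so the final set can be as large as we wish.

\subsection{Differentiating the equations}

\begin{lemma}\label{lem:thin}
Fix $k$ and a field $F_0\subset\C$. For $E\subseteq H$ with $|E|\le k$, let $y_E$ be a tuple of complex numbers of bounded length. For $|E|=k$, let $x_E$ be tuples whose entries are jointly algebraically independent over $F_0$. After thinning, each $x_E$ is algebraically independent over $F_0(y_{E'}:E'\ne E)$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise fix $J\subset H$ of size $s-k$. The field
\[
F_J=F_0(y_{E'}:|E'\setminus J|<k)
\]
has transcendence degree $O(|H|^{k-1})$ over $F_0$. Each $E$ for which $x_E$ is dependent over $F_J$ lowers the transcendence degree of the whole family $(x_E)_E$ over $F_J$ by at least one. Hence there are only $O(|H|^{k-1})$ such sets $E$.

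Now choose an $s$-element subset $H'\subset H$ at random. If $E\subseteq H'$ has size $k$ and $J=H'\setminus E$, then $y_{E'}$ has entries in $F_J$ for every $E'\subseteq H'$ other than $E$. Given $J$, the set $E$ is uniform among $\Theta(|H|^k)$ possibilities. A union bound over the $\binom sk$ positions of $E$ shows that $H'$ fails with probability $O(1/|H|)$.
\end{proof}

Two cells are \textit{neighbors} if they share exactly $D/2$ modes. Neighbors $A,A'$ and their symmetric difference $A''$ form a \textit{triangle}: $A=X\cup Y$, $A'=Y\cup Z$ and $A''=Z\cup X$, with $X,Y,Z$ disjoint. The set $S=X\cup Y\cup Z$ has size $\ell$. The trilinear form
\begin{equation}\label{eq:triangle}
(\omega,\omega',\omega'')\longmapsto[b_S]\,\omega\omega'\omega''\qquad\text{on }V_A\times V_{A'}\times V_{A''}
\end{equation}
contracts, up to an overall sign, the two copies of each $V_i$ by the determinant pairing. In suitable bases it is the matrix multiplication form $\Tr[xyz]$. In particular, no nonzero vector in one argument annihilates it.

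Let $U\subseteq[t]$ with $|U|\le D$, and put $W=U\cup H$. We say that $\kappa'$ is \textit{settled below $U$} if $\kappa$ and $\kappa'$ agree on all monomials whose support lies in $W$ and does not contain $U$. For $U=\emptyset$ this is vacuous.

\begin{lemma}\label{lem:derive}
Suppose that $\kappa'$ is settled below $U$. After thinning, there are invertible linear maps $T_A$ on $V_A$, for all cells $A\subseteq W$, with the following properties. We have $T_A=I$ unless $U\subseteq A$. For any $r\le3$ distinct cells $A_j\subseteq W$, any $\omega_j\in V_{A_j}$, and any $S\subseteq W$ with $|S|\le\ell$,
\begin{equation}\label{eq:star}
[b_S]\,\omega_1\cdots\omega_r\,e^\kappa=[b_S]\,(T_{A_1}\omega_1)\cdots(T_{A_r}\omega_r)\,e^{\kappa'} .
\end{equation}
\end{lemma}
\begin{proof}
We proceed in four rounds. In round $j$, we construct maps $T_A^{(j)}$ and, for each monomial $u\in V_A$, a derivation $\partial$ of $\C$. Acting on coefficients, it will satisfy
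\begin{equation}\label{eq:derivation}
\partial(\kappa|_W)=u,\qquad\partial(\kappa'|_W)=T_A^{(j)}u\in V_A,\qquad
\partial T_{A'}^{(j')}=0\quad(j'<j,\ A'\ne A).
\end{equation}
We will also have $T_A^{(j)}=I$ unless $U\subseteq A$. These properties survive further thinning.

Within a round, treat each $U'\subseteq U$ in turn. Put $k=D-|U'|$. For a $k$-element set $E\subseteq H$, let $x_E$ list the coefficients of $\kappa$ with support $U'\cup E$. Let $F_0$ be generated by all remaining coefficients of $\kappa|_W$. For $|E|\le k$, let $y_E$ list
\begin{itemize}
\item the coefficients of $\kappa'$ with support $U\cup E$;
\item the entries of the earlier maps $T_{U\cup E}^{(j')}$, if $U\cup E$ is a cell;
\item the entries of $x_E$, if $|E|=k$.
\end{itemize}
Thin $H$ using Lemma~\ref{lem:thin}. Consider $A=U'\cup E$ and a monomial $u\in V_A$. In characteristic zero, a derivation can be prescribed freely on a transcendence basis. So there is a derivation $\partial$ of $\C$ that vanishes on $F_0(y_{E'}:E'\ne E)$, sends $[u]\kappa$ to $1$, and kills the other entries of $x_E$. It satisfies $\partial(\kappa|_W)=u$.

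If $U'=U$, then $\partial$ kills every coefficient of $\kappa'|_W$ whose support is not $A$. Indeed, those whose support contains $U$ occur in some $y_{E'}$ with $E'\ne E$, and the others are coefficients of $\kappa$ lying in $F_0$. We define $T_A^{(j)}u=\partial(\kappa'|_W)$. If $U'\ne U$, then the first two kinds of entries occur only for $|E'|\le D-|U|<k$, and all of them are killed. The other coefficients of $\kappa'$ equal those of $\kappa$, so $\partial(\kappa'|_W)=u$, and we set $T_A^{(j)}=I$. In both cases Eq.~\eqref{eq:derivation} holds.

Apply derivations for distinct cells to Eq.~\eqref{eq:same}, taking them from distinct rounds in increasing order. Each kills the factors produced by the previous ones. By linearity, we obtain Eq.~\eqref{eq:star} with maps $T_{A_1}^{(j_1)},\dots,T_{A_r}^{(j_r)}$ for any distinct rounds $j_1,\dots,j_r$.

It remains to remove the dependence on the round. Place $A$ in a triangle, and let $S$ be its union. By degree, only the constant terms of the exponentials contribute, so the three maps preserve the form~\eqref{eq:triangle}. They are therefore invertible. Given two rounds $j,j'$, use the other two rounds for $A'$ and $A''$. Comparing the two identities gives $T_A^{(j)}=T_A^{(j')}$.
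\end{proof}

\subsection{Rigidity of triangles}

\begin{lemma}\label{lem:rigid}
Let $W$ be large enough. Suppose that invertible maps $T_A$, one for each cell $A\subseteq W$, preserve the form~\eqref{eq:triangle} on every triangle. Then $T_A=\lambda\bigotimes_{i\in A}g_i$, where $\lambda\ne0$ and $g_i\in\SL_2(\C)$ do not depend on $A$.
\end{lemma}
\begin{proof}
Invertible linear maps of the three arguments that preserve $\Tr[xyz]$ have the form
\[
(x,y,z)\mapsto(PxQ^{-1},\,QyR^{-1},\,RzP^{-1}).
\]
This is de Groote's description of the symmetries of matrix multiplication~\cite{degroote}, a consequence of the Skolem--Noether theorem. Thus $T_A$ is a tensor product across $A=X\cup Y$. Every division of $A$ into equal halves occurs in a triangle. A tensor that factorizes across two partitions factorizes across their common refinement, so $T_A=\bigotimes_{i\in A}g_{A,i}$.

For neighbors $A,A'$, the factors on their common modes preserve the pairing up to a scalar. A $2\times2$ matrix applied to both arguments only rescales the determinant pairing. It follows that $g_{A,i}$ and $g_{A',i}$ are proportional for $i\in A\cap A'$.

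Any two cells containing $i$ have a common neighbor containing $i$. If they share at least $D/2$ modes, take $D/2$ shared modes including $i$, and add new modes. If they share $k<D/2$ modes, take all of these, $D/2-k$ further modes from each cell, and $k$ new modes. The new modes can avoid any prescribed mode. Consequently $T_A=\lambda_A\bigotimes_{i\in A}g_i$ with fixed $g_i\in\SL_2(\C)$, and
\begin{equation}\label{eq:scalars}
\lambda_A\lambda_{A'}\lambda_{A''}=1\qquad\text{on every triangle}.
\end{equation}

For a cell containing $i$ but not $j$, put $\rho_{ij}(A)=\lambda_{A-i+j}/\lambda_A$. Replacing $i$ by $j$ in two such neighbors does not change their symmetric difference. Hence Eq.~\eqref{eq:scalars} gives $\rho_{ij}(A)\rho_{ij}(A')=1$. Using common neighbors, we find that $\rho_{ij}$ is independent of $A$ and equals $\pm1$. Since $\rho_{ij}\rho_{jk}=\rho_{ik}$, there are signs $\epsilon_i$ with $\rho_{ij}=\epsilon_i\epsilon_j$. After replacing $g_i$ by $\epsilon_ig_i$, the scalar $\lambda_A$ is unchanged by exchanging a mode, and so is constant.
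\end{proof}

\subsection{Proof of Theorem~\ref{thm:algebra}}

We first explain how two cells isolate a coefficient. Let $u$ be an even monomial on $W$ of degree at most $D$. Let $I_1$ and $I_2$ be the sets of modes that contribute one and two variables to $u$, respectively. If $I_1$ is empty, then $[u]e^\kappa=[u]e^{\kappa'}$ by Eq.~\eqref{eq:same}.

Otherwise, split $I_1$ into equal halves $X_1,X_2$. Choose $Y\subset H$ of size $D-|X_1|$ outside the support of $u$, and put $A_j=X_j\cup Y$ and $S=I_1\cup I_2\cup Y$. Then $|S|=D+\frac12\deg u\le\ell$. There are monomials $\omega_j\in V_{A_j}$ with $\omega_1\omega_2u=\pm b_S$: on $X_j$ take the variables missing from $u$, and on $Y$ take complementary variables in the two cells. If $T_{A_1}$ and $T_{A_2}$ are both multiplication by $\lambda$, Eq.~\eqref{eq:star} gives
\begin{equation}\label{eq:isolate}
[u]\,e^\kappa=\lambda^2\,[u]\,e^{\kappa'} .
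\end{equation}

We now process the sets $U\subseteq[t]$ with $|U|\le D$ in order of increasing size. At each step we arrange $\kappa'=\kappa$ on $U\cup H$, by thinning and by gauge transformations of $\kappa'$, which preserve Eq.~\eqref{eq:same}. The earlier steps ensure that $\kappa'$ is settled below $U$, so Lemma~\ref{lem:derive} applies.

\textit{The case $|U|\le1$.} By Lemma~\ref{lem:rigid}, $T_A=\lambda\bigotimes_{i\in A}g_i$. Replace $\kappa'$ by $g^{-1}\kappa'$. Then Eq.~\eqref{eq:star} holds with $T_A=\lambda I$. For a monomial $u\in V_A$, apply it with $r=1$, $S=A$ and the monomial complementary to $u$. This gives $[u]e^\kappa=\lambda[u]e^{\kappa'}$. The left side is nonzero by algebraic independence, so comparison with Eq.~\eqref{eq:isolate} gives $\lambda=1$. Hence $e^\kappa$ and $e^{\kappa'}$ agree on $W$ up to degree $D$, and therefore $\kappa=\kappa'$ on $W$.

When $U=\{i\}$, this change of gauge does not undo earlier steps. Indeed, $T_A=I$ for all cells inside $H$, so the matrices $g_j$ with $j\in H$ are all $I$ or all $-I$. A global sign acts trivially on even forms, so we may take $g$ to act only on mode $i$.

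\textit{The case $|U|\ge2$.} Choose the halves $X_1,X_2$ so that neither contains $U$. Then $T_{A_1}$ and $T_{A_2}$ are identities. Eq.~\eqref{eq:isolate} holds with $\lambda=1$ for every $u$, and again $\kappa=\kappa'$ on $W$.

Every monomial of $\kappa$ or $\kappa'$ has support of size at most $D$. We have therefore shown that $\kappa|_{[t]}$ and $\kappa'|_{[t]}$ are gauge equivalent.

Finally, let $F=\mathbb Q(\mu_S(\kappa):|S|\le\ell)$, and let $\varphi$ be an automorphism of $\C$ fixing $F$. The form $\kappa'=\varphi(\kappa)$ satisfies Eq.~\eqref{eq:same}. Hence
\[
\varphi\big(f(\kappa|_{[t]})\big)=f(\kappa'|_{[t]})=f(\kappa|_{[t]}).
\]
The fixed field of $\mathrm{Aut}(\C/F)$ is $F$. So $f(\kappa|_{[t]})=P(\mu(\kappa))/Q(\mu(\kappa))$ for polynomials $P,Q$ involving finitely many $\mu_S$, all within some $[m]$. The coefficients of $\kappa$ are algebraically independent, so clearing the denominator gives a polynomial identity on $\cK_m$. \qed

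\section{Stable reconstruction}\label{app:stable}

From now on, $C$ denotes constants that may change from line to line and do not depend on the system size or the accuracy parameters. We assume that $N$ exceeds a sufficiently large constant. The coefficients of a cumulant form in $\cK_n$ are real and bounded by a constant, since they are fixed polynomials in moments of modulus at most one.

\subsection{Fixing the gauge}

We will define $n^C$ \textit{test polynomials} on $\cK_n$. Each is obtained by relabeling modes in one of finitely many fixed nonzero polynomials. For $K\ge n$, a cumulant form is \textit{$K$-regular} if all test polynomials have modulus at least $1/K$ on it.

\begin{lemma}\label{lem:gauge}
The test polynomials can be chosen so that the following holds whenever $\kappa$ is $K$-regular and $\eta$ is below a sufficiently high fixed power of $1/K$.
\begin{enumerate}
\item Given all $\mu_S(\kappa)$ with $|S|\le\ell$ to error $\eta$, a deterministic polynomial-time algorithm outputs a real form $\tilde\kappa$ with
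\begin{equation}\label{eq:reconstruct}
\|\tilde\kappa-(\sqrt\nu\,g)\kappa\|_1\le K^C\eta .
\end{equation}
Here $\nu=\pm1$, and $g=\bigoplus_ig_i$ is real, with $\det g_i=\nu$ and $\|g\|\le K^C$. In particular, $\sqrt\nu\,g$ is a gauge transformation.
\item Every cumulant form in $\cK_n$ whose $\mu_S$, $|S|\le\ell$, are within $\eta$ of those of $\kappa$ is $2K$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\ne j$, let $S_{ij}$ consist of the first $D/2-1$ modes other than $i,j$. Let $G_{ij}$ be the $2\times2$ matrix of coefficients of $\theta\theta'b_{S_{ij}}$ in $\kappa$, where $\theta$ and $\theta'$ run over the variables of modes $i$ and $j$. Put $R_{ij}=G_{ij}J$, with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A gauge transformation sends $R_{ij}$ to $g_iR_{ij}g_j^{-1}$.

Set $h_1=I$, $h_i=R_{1i}$ for $i>1$, and $\kappa^\sharp=(\bigoplus_ih_i)\kappa$. A gauge transformation of $\kappa$ acts on $\kappa^\sharp$ by the same matrix $g_1$ on every mode. The degree-$2k$ part of $\kappa^\sharp$ has components in $(\C^2)^{\otimes2k}$, indexed by tuples of modes. Using $x\otimes y\mapsto xy^TJ$, we regard each component as a tensor in $\mathrm{Mat}_2^{\otimes k}$, on which $g_1$ acts by conjugation.

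Let $X_0=I$, and let $X_1,X_2,X_3$ be the traceless parts of $R_{1i}R_{ij}R_{j1}$ for $(i,j)=(2,3),(2,4),(3,4)$. These also transform by conjugation with $g_1$. The following polynomials are therefore gauge invariant:
\begin{itemize}
\item $\det h_i$ and $\Tr[X_1X_2X_3]$;
\item the Gram matrix $\Gamma_{ab}=\Tr[X_aX_b]$, for $1\le a,b\le3$;
\item the trace pairings of the components of $\kappa^\sharp$ with $X_{a_1}\otimes\dots\otimes X_{a_k}$, for $0\le a_j\le3$.
\end{itemize}
Up to relabeling, this is a finite list. Apply Theorem~\ref{thm:algebra} to each member, fixing any choice of the auxiliary modes. The resulting rational functions are built into the algorithm. The test polynomials are their denominators $Q\circ\mu$, together with $\det h_i$ and $\Tr[X_1X_2X_3]$. The last is a nonzero multiple of the determinant of $(X_1,X_2,X_3)$ in $\mathfrak{sl}_2$. It is not identically zero, because $G_{23},G_{24},G_{34}$ can be chosen independently of each other and of the $G_{1i}$.

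By regularity, evaluating the rational functions gives every listed invariant to error $K^C\eta$. This also proves the second claim.

Identify $\mathfrak{sl}_2(\R)$ with $\R^3$, carrying a quadratic form $\Gamma_0$ of signature $(2,1)$. The Gram matrix $\Gamma$ has this signature and condition number at most $K^C$. Factor its estimate as $\tilde\Gamma=\tilde B^T\Gamma_0\tilde B$ by diagonalization. Choose the overall sign of $\tilde B$ to match the sign of $\Tr[X_1X_2X_3]$. The matrix $\tilde B(\tilde\Gamma^{-1}\Gamma)^{1/2}$ is an exact factor of $\Gamma$ within $K^C\eta$ of $\tilde B$. Its columns differ from $X_1,X_2,X_3$ by an element of $\SO(2,1)\cong\mathrm{PGL}_2(\R)$ of norm at most $K^C$. Thus we have approximated $zX_az^{-1}$ for some real $z$ with $\det z=\nu=\pm1$ and $\|z\|\le K^C$.

Together with $I$, these matrices form a basis of $\mathrm{Mat}_2$ with condition number at most $K^C$. The trace pairings give the components of $\kappa^\sharp$, conjugated by $z$. Since $z(xy^TJ)z^{-1}=\nu(zx)(zy)^TJ$, they are the components of $(\sqrt\nu\bigoplus_izh_i)\kappa$. Finally, apply $\diag(1,1/\det h_i)$ on mode $i$. This gives Eq.~\eqref{eq:reconstruct} with $g_i=\diag(1,1/\det h_i)\,zh_i$.
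\end{proof}

\subsection{Smooth targets are regular}

We use the Carbery--Wright inequality~\cite{cw}: a nonzero real polynomial $f$ of degree at most $k$ in independent standard Gaussians satisfies $\Pr[|f|\le u\|f\|_2]=O(ku^{1/k})$.

\begin{lemma}\label{lem:smallball}
Let $O\in\SO(M)$ be $L$-smooth. Let $F$ be a real polynomial of degree at most $k$ in $r<M$ fixed rows, or columns, of $O$, not identically zero on $\SO(M)$. For a constant $C$ depending only on $k$ and $r$,
\begin{equation}
\Pr\big[|F(O)|\le\tau\max|F|\big]\le(ML)^C\tau^{1/C}.
\end{equation}
\end{lemma}
\begin{proof}
By transposition it suffices to treat rows. Let $H(v)=I-2vv^T/|v|^2$. Take independent standard Gaussian vectors $v_j,w_j$, and put
\[
v_j'=v_j+\zeta w_j,\qquad R=\prod_{j=1}^rH(v_j)H(v_j').
\]
For $\zeta=1/(CL)$, we have $\|R-I\|_F\le1/L$ with probability at least $1/2$. Right multiplication by such an $R$ changes the density by a factor of at most $e$. Hence every event $\mathcal B$ satisfies
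\[
\Pr[O\in\mathcal B]\le2e\sup_{O_0}\Pr_R[O_0R\in\mathcal B].
\]

Fix $O_0$ and put $G=\prod_j|v_j|^{2k}|v_j'|^{2k}$. Then $f=G\cdot F(O_0R)$ is a polynomial of degree at most $4rk$ in the Gaussians. Any orthonormal $r$-frame can be mapped to any other by at most $r$ reflections. Since $r<M$, we can pad this to exactly $2r$ using reflections that fix the frame. So $|f|=\max|F|$ at a point where all $v_j,v_j'$ are unit vectors, and this point has norm $O(L)$.

Expanding $f$ in orthonormal Hermite polynomials and applying Cauchy--Schwarz at this point gives $\|f\|_2\ge(ML)^{-C}\max|F|$. By Markov's inequality, $G\le M^C/\sqrt\tau$ except with probability $\sqrt\tau$. Outside this exception, $|F|\le\tau\max|F|$ implies $|f|\le(ML)^C\sqrt\tau\,\|f\|_2$. The Carbery--Wright inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:regular}
The cumulant form of a target from an $L$-smooth ensemble is $(NL/\delta)^C$-regular with probability at least $1-\delta$.
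\end{lemma}
\begin{proof}
A test polynomial involves a bounded number $m$ of modes. By Lemma~\ref{lem:cumulants}, it is a polynomial $F$ of bounded degree in $2m$ rows of $O$. By Lemma~\ref{lem:smallball} and a union bound, it suffices to show $\max|F|\ge L^{-C}$.

Let $N_1=\dim\cK_m$. Assign a separate register $a$ to each basis monomial $u_a$ of $\cK_m$. By Eq.~\eqref{eq:register} and the condition on the angles, $\kappa(\alpha_a)$ contains a monomial of the same degree with coefficient of modulus at least $L^{-C}$. Let $A_a\in\R^{2m\times8}$ send its variables to $N_1^{-1/2}$ times the variables of $u_a$, with an additional factor $t_a\in[-1,1]$ on the first variable. Let $A_a$ kill all other variables.

We have $\sum_aA_aA_a^T\le I$. Place the $2m$ columns of $(I-\sum_aA_aA_a^T)^{1/2}$ in $2m$ further registers, one in each, and set all remaining columns to zero. The resulting $2m$ rows are orthonormal and extend to a matrix in $\SO(8N)$. The further registers contribute nothing to $\kappa$ on these modes, because a map of rank at most one annihilates forms of degree at least two.

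The form on the $m$ modes is thus $\sum_aA_a\kappa(\alpha_a)$, an affine function of $(t_a)$. Register $a$ contributes $u_a$ and monomials of lower degree. The linear part is therefore triangular, with bounded entries and diagonal entries of modulus at least $L^{-C}$. Its image contains a real ball of radius $L^{-C}$ in $\cK_m$. On a ball of radius $\varrho\le1$, a fixed nonzero polynomial of degree $k$ attains modulus at least a constant times $\varrho^k$, as its top-degree part shows. This proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:faithful}}

Here $D=8$ and $\ell=12$. By Lemma~\ref{lem:regular}, we may assume that the target form $\kappa$ is $K$-regular, with $K=(NL/\delta)^C$. Let $\kappa'$ be the form of $q$, and let $\eta>0$ bound the differences of their Z-strings up to length $12$. If $\eta$ exceeds a suitable fixed power of $1/K$, the claim follows from $\TVD\le1$.

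Otherwise both forms are $2K$-regular. The numbers $\mu_S(\kappa)$ are a valid input to the algorithm of Lemma~\ref{lem:gauge} for both of them. Its output is within $K^C\eta$ of a gauge transform of each. These transformations and their inverses have norm at most $K^C$, so $\|g\kappa'-\kappa\|_1\le K^C\eta$ for some gauge transformation $g$. Lemma~\ref{lem:tvd} gives the first inequality, and the second follows from the definition of the loss. \qed

\medskip
The same proof applies to parity-invariant registers of any fixed number $b\ge2$ of modes, with $D=2b$ and strings of length $3b$. It requires only that each target register has a cumulant coefficient of modulus at least $1/L$ in each degree $2,4,\dots,2b$.

\section{The training algorithm}\label{app:learn}

We now prove Theorem~\ref{thm:learn}. In this appendix, $\poly$ means $(NL/\delta)^C$. The FLO unitaries $Z_1$ and $X^{\otimes4}$ on a register send $\alpha$ to $-\alpha$ and $\pi/2-\alpha$. Absorbing them into $O$ preserves smoothness, so we may assume $0<\alpha_a\le\pi/4$.

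\subsection{Estimating the cumulant form}

Estimate all Z-strings up to length $12$ to error $\eta$, using $O(\eta^{-2}\log(n/\delta))$ samples. We will choose $\eta=\varepsilon/\poly$. Lemmas~\ref{lem:gauge} and~\ref{lem:regular} give, to error $\poly\cdot\eta$, the form
\begin{equation}\label{eq:decompose}
(\sqrt\nu\,g)\kappa=\sum_aB_a\,\kappa(\alpha_a),\qquad B_a=gO_ar,\qquad r=\diag(1,\nu)^{\oplus4}.
\end{equation}
The equality holds because $r\beta_k=\nu^k\beta_k$ and $r\Xi=\Xi$. Let $F_k=[\Lambda^kB_1,\dots,\Lambda^kB_N]$ be the matrix formed from the $k$-th exterior powers.

\begin{lemma}\label{lem:independent}
With probability at least $1-\delta$, every $B_a$ and every $F_k$ with $2\le k\le8$ has a left inverse of norm at most $\poly$.
\end{lemma}
\begin{proof}
For each $a$, split the other registers into two nearly equal halves. Let $\mathcal C$ be the set of columns belonging to register $a$ and one half. Then $|\mathcal C|\le4N+8\le6N\le2n$.

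Fix $j\in\mathcal C$ and condition on the other columns in $\mathcal C$. There is a unit vector $w$, supported on the visible rows, that is orthogonal to all of them. The remaining randomness is $L$-smooth on a copy of $\SO(8N-|\mathcal C|+1)$. The inner product of $w$ with column $j$ is a linear function with maximum $1$. By Lemma~\ref{lem:smallball} and a union bound, all these inner products have modulus at least $1/\poly$. Each visible column in $\mathcal C$ is then at distance at least $1/\poly$ from the span of the others, so the visible submatrix has a left inverse of norm at most $\poly$.

Hence there are matrices $Y_a,Y_a'$ of norm at most $\poly$ with $Y_aB_a=Y_a'B_a=I$, such that for every $b\ne a$ one of $Y_aB_b$ and $Y_a'B_b$ vanishes. The map $Y_a'\otimes Y_a^{\otimes(k-1)}$ extracts the $a$-th component from an element in the range of $F_k$.
\end{proof}

\subsection{Separating the registers}

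We describe this stage for exact input. It computes ranges, kernels and spectral projectors, and solves linear systems. We verify that all relevant gaps are at least $1/\poly$ and all condition numbers are at most $\poly$. Standard perturbation bounds then give error $\poly\cdot\eta$ when the operations are applied to the estimate, using the known ranks.

The degree-eight part of Eq.~\eqref{eq:decompose} is $-6\sum_as_a^4B_a\beta_4$. Its flattening from $\Lambda^{8-k}$ to $\Lambda^k$ is $F_k\Sigma F_{8-k}^T$, where $\Sigma$ is block diagonal with orthogonal blocks scaled by $6s_a^4\ge1/\poly$. By Lemma~\ref{lem:independent}, we obtain the orthogonal projectors $\Pi_2,\Pi_4$ onto the ranges of $F_2,F_4$.

For a four-form $\omega$, define a symmetric operator on two-forms by $\langle u,M(\omega)v\rangle=\langle\omega,uv\rangle$. Consider the linear system
\begin{equation}\label{eq:center}
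X=\Pi_2X\Pi_2,\qquad XM(\Pi_4\omega)=M(\Pi_4\omega)X^T\quad\text{for all degree-four monomials }\omega .
\end{equation}
Write $X=F_2\tilde XF_2^+$, where $F_2^+$ is the pseudoinverse. The system is equivalent to requiring, for all $\omega\in\Lambda^4\R^8$, that $\tilde X_{ba}M(\omega)=0$ for $b\ne a$ and that $\tilde X_{aa}M(\omega)$ is symmetric.

The first condition gives $\tilde X_{ba}=0$. With $Y=\tilde X_{aa}^T$, the second says $(Yu)v=u(Yv)$ for all two-forms $u,v$. Take $u=\theta_p\theta_q$ and multiply by $\theta_p$ or $\theta_q$. As $v$ is arbitrary, $\theta_pYu=\theta_qYu=0$, so $Yu$ is a multiple of $u$. The multipliers agree for disjoint pairs $\{p,q\}$, and hence for all pairs. Thus $Y$ is scalar.

The solutions of Eq.~\eqref{eq:center} are therefore $\sum_ax_aP_a$, where $P_a=F_2E_aF_2^+$ and $E_a$ selects the $a$-th block. The conditions on each block of $\tilde X$ form a fixed linear system, and the changes of coordinates have condition number at most $\poly$. So the nonzero singular values of Eq.~\eqref{eq:center} are at least $1/\poly$.

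Project a standard Gaussian matrix onto the solution space. The vector $(x_a)$ is Gaussian, with covariance eigenvalues between $1/\poly$ and $\poly$. With probability at least $1-\delta$, the numbers $0,x_1,\dots,x_N$ are bounded by $\poly$ and separated by $1/\poly$. The spectral projectors for the nonzero eigenvalues are then the $P_a$, in some order, and they have norm at most $\poly$.

The range of $P_a$ is $\Lambda^2W_a$, where $W_a$ is the range of $B_a$. Summing $uu^T$ over an orthonormal basis of this space, viewed as antisymmetric matrices, gives a fixed multiple of the orthogonal projector onto $W_a$. By Lemma~\ref{lem:independent}, a well-conditioned linear system now gives each summand of Eq.~\eqref{eq:decompose}.

\subsection{Recovering the circuit}

In an orthonormal basis of $W_a$, the $a$-th summand is $G\kappa(\alpha_a)$, where $G$ is a real $8\times8$ matrix with $\|G\|,\|G^{-1}\|\le\poly$. Denote its homogeneous parts by $\omega_k$. For $\cF_{\pi/4}$, we have $G\Omega=\omega_4$. For $\cF$, Eq.~\eqref{eq:register} gives
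\begin{equation}
\omega_8=-\tfrac14(s/c)^4\,\omega_2^4,\qquad G\beta_1=\omega_2/c,\qquad G\Omega=\omega_4/s+\tfrac12(1-s)(G\beta_1)^2 .
\end{equation}
Since $c,s\ge1/(2L)$, these determine $\alpha_a$, $G\beta_1$ and $G\Omega$ to error $\poly\cdot\eta$. Let $\hat\alpha_a$ be the estimated angle. Put $\Theta=\Omega$ for $\cF_{\pi/4}$ and $\Theta=(\Omega,\beta_1)$ for $\cF$.

Search a grid of spacing $\eta$ among the $8\times8$ matrices of norm at most $\poly$, and choose $\hat G$ for which $\hat G\Theta$ is closest to the estimate of $G\Theta$. This takes time $(\poly/\eta)^{C}$. The matrix $G^{-1}\hat G$ moves $\Theta$ by at most $\poly\cdot\eta$, and it is invertible because $\Omega^2=14\beta_4$. Orbits of real algebraic groups are embedded submanifolds, and the stabilizer of $\Theta$ is a compact subgroup of $\mathrm{Spin}(7)$. Hence $G^{-1}\hat G$ is within $\poly\cdot\eta$ of an element $k_a$ of this stabilizer. We have $k_a\in\SO(8)$ and $k_a\kappa(\alpha_a)=\kappa(\alpha_a)$.

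We have thus computed a matrix $\hat B$ within $\poly\cdot\eta$ of $g[O_1rk_1,\dots,O_Nrk_N]$, up to the order of the registers. The matrix in brackets has orthonormal rows. Therefore $(\hat B\hat B^T)^{-1/2}\hat B$ has orthonormal rows and is within $\poly\cdot\eta$ of
\begin{equation}
u\,[O_1rk_1,\dots,O_Nrk_N],\qquad u=(gg^T)^{-1/2}g .
\end{equation}
Here $u$ is block diagonal, with orthogonal $2\times2$ blocks of determinant $\nu$.

If $n<4N$, complete the rows to $\hat O\in\SO(8N)$. If $n=4N$, the matrix already has determinant one: $\det u=\nu^{4N}=1$, and $r$, the $k_a$ and permutations of registers all have determinant one. By Lemma~\ref{lem:cumulants}, the FBM $(\hat{\bm\alpha},\hat O)$ has cumulant form within $\poly\cdot\eta$ of $(\sqrt\nu\,u)\kappa$. Lemma~\ref{lem:tvd} bounds its TVD to $p$ by $\poly\cdot\eta$. Choosing $\eta=\varepsilon/\poly$ and rescaling $\delta$ by a constant completes the proof. All numerical operations need only inverse-polynomial precision. \qed

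\section{Absence of classical generators}\label{app:hardness}

We prove Proposition~\ref{prop:hard}. Generators for a few related circuits yield a succinct wave function, which can be checked by an energy test, as for succinct ground states~\cite{jiang}. Matrices are supplied to polynomially many bits. For even strings $x$, let $a(x)=2^{(d-1)/2}\bra xU_O\ket{\pi/4}^{\otimes N}$. Norms of functions are taken with respect to the uniform distribution on even strings, so $\|a\|=1$.

\begin{lemma}\label{lem:flat}
For Haar-random $O$ and every even $x$, we have $\E|a(x)|^{-1}\le d$ and $\E|a(x)|^4\le d$.
\end{lemma}
\begin{proof}
Reveal the rows of $O$ in pairs and measure the modes in order. When $r\ge2$ modes remain, the conditional probability of the next bit of $x$ is $(1+\xi_r)/2$, with $\xi_r=\pm u^T\Gamma v$. Here $\Gamma$ is the antisymmetric covariance matrix of the remaining state, $\|\Gamma\|\le1$, and $u,v$ is a uniform orthonormal pair in $\R^{2r}$. The last bit is fixed by parity, so $|a(x)|^2=\prod_{r=2}^d(1+\xi_r)$.

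Given the past and $u$, the variable $\xi_r$ is distributed as $\beta t$, where $0\le\beta\le1$ and $(1+t)/2\sim\mathrm{Beta}(r-1,r-1)$. By convexity, the conditional moments that we need are largest at $\beta=1$. We have $\E(1+t)^2=2r/(2r-1)\le r/(r-1)$. Also, $\E(1+t)^{-1/2}=\sqrt2$ for $r=2$, and $\E(1+t)^{-1}=(2r-3)/(2r-4)\le(r-1)/(r-2)$ for $r\ge3$. The products telescope to $\E|a|^4\le d$ and $\E|a|^{-1}\le\sqrt{2(d-1)}\le d$.
\end{proof}

\textit{A succinct wave function.} Consider $U_O$ and the $2(d-1)$ circuits obtained by appending $e^{i\pi X_jX_{j+1}/4}$ or $e^{i\pi Y_jX_{j+1}/4}$. Each is a Haar-random FLO circuit, so all have generators with probability at least $1-2/d$. We work on this event. Let $x^j$ be $x$ with bits $j,j+1$ flipped. The rescaled output probabilities are
\[
|a(x)|^2,\qquad\tfrac12|a(x)+ia(x^j)|^2,\qquad\tfrac12|a(x)\pm a(x^j)|^2,
\]
with a known sign. By approximate counting~\cite{stockmeyer}, polynomial-size circuits with NP gates compute all probabilities of the generators to relative error $d^{-100}$. Linear combinations then estimate $|a(x)|^2$ and $a(x^j)\overline{a(x)}$, with mean absolute error $O(d^{-100})$ over $x$.

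Choose independent uniform even strings $x_0,x$. Join them by the unique sequence of flips of adjacent pairs in increasing order. The string reached after each of the $d-1$ possible flips is uniform. By Lemma~\ref{lem:flat} and Markov's inequality, outside an event of probability $O(d^{-23})$, all amplitudes on the path have modulus at least $d^{-25}$ and all estimates on it have error at most $d^{-75}$. Multiplying the estimate of $|a(x_0)|$ by the estimated ratios along the path then gives $a(x)$ to relative error $O(d^{-24})$, up to a phase that does not depend on $x$.

Call this estimate $\phi(x)$, and replace it by zero if it is undefined or exceeds $d^6$ in modulus. By the fourth-moment bound and Cauchy--Schwarz, the truncation and the exceptional event each contribute $O(d^{-11})$ to the mean squared error. Thus, for a $1-O(1/d)$ fraction of $O$, some choice of $x_0$ gives a polynomial-size circuit with NP gates for a function $\phi$ with $|\phi|\le d^6$ and $\|\phi-e^{i\gamma}a\|\le d^{-5}$ for some real $\gamma$.

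\textit{Verification.} The Hamiltonian $H=\sum_{k=1}^NU_O(I-\ket{\pi/4}\bra{\pi/4}_k)U_O^\dagger$ has norm at most $N$, gap one, and unique zero-energy state $a$. It is an explicit sum of polynomially many Majorana monomials of degree at most eight. Given any circuit for a function $\phi$, truncated at $d^6$, uniform sampling with an NP oracle estimates $\|\phi\|$ and $\langle\phi,H\phi\rangle$ to any inverse-polynomial error.

The function constructed above has $|\|\phi\|-1|\le d^{-5}$ and energy at most $d^{-9}$. By the relativized Sipser--Lautemann theorem, some predicate in PH accepts all functions with these properties, and rejects whenever $|\|\phi\|-1|>d^{-4}$ or the energy exceeds $d^{-8}$. With a PH oracle, find the first accepted circuit of the required polynomial size. By the gap, its function is within $O(d^{-4})$ of $a$ up to a phase.

For uniform $x$, except with probability $O(1/d)$, we have both $\big||\phi(x)|-|a(x)|\big|\le d^{-3}$ and $|a(x)|\ge d^{-2}$. This gives $q_O(x)$ to relative error $O(1/d)$. To estimate $q_O(\bm0)$, choose a uniform even $x$ and append the FLO unitary $\prod_jX_j^{x_j}$. The new circuit is Haar random and independent of $x$, and its probability of $x$ is $q_O(\bm0)$. \qed

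\end{document}
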